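# A one-martingale proof of the left deviation inequalities for suprema of empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Marchina's Fuk-Nagaev inequality for the left deviations of the supremum of an empirical process. As in the original statement, the observations are independent and identically distributed, the functions are centered with a square integrable envelope, and the envelope of their negative parts has a weak moment of order $\ell>2$. The proof uses a single martingale and one pointwise bound on the exponential. It gives smaller constants and, under the same assumption on the positive parts, also bounds the right deviations.

## 1 Introduction and notations

Let $X_1,\dots,X_n$ be independent random variables with common law $P$. Let $\mathscr F$ be a countable class of measurable real functions such that $P(f)=0$ and $|f|\le\Phi$ for all $f\in\mathscr F$, where $\Phi\in\mathbb L^2(P)$. Put

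$$Z:=\sup_{f\in\mathscr F}\sum_{k=1}^n f(X_k),\qquad \sigma^2:=\sup_{f\in\mathscr F}P(f^2),\qquad \Phi^\pm:=\sup_{f\in\mathscr F}(\pm f)_+ .$$

These assumptions hold throughout, and we leave aside the trivial case $\sigma=0$. Marchina [8, Theorem 2.4] proved that if $\Phi^-(X_1)$ has a weak moment of order $\ell>2$, then for all $u\in\,]0,1[$,

$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2\log(1/u)}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)+\mu_\ell\,\Lambda_\ell^+(\Phi^-(X_1))\,(n/u)^{1/\ell}.\tag{1.1}$$

Here $\mu_\ell:=2+\max(4/3,\ell/3)$, and the other symbols are defined below. The earlier left deviation inequalities of Klein [6] and of Klein and Rio [7] require boundedness on at least one side. See [9] for right deviations and for non-centered classes, which we do not consider.

The proof of (1.1) in [8] splits $\mathbb E[Z]-Z$ into two martingales. One is controlled by a comparison lemma and a martingale inequality of Bentkus [2, 1], and the other by the Fuk-Nagaev inequality of Rio [14, Theorem 4.1]. The two bounds are then added using the subadditivity of $\tilde Q$ [12]. Rio's method, recently carried over to smooth Banach spaces in [11], itself requires a power series expansion, interpolation between moments, and separate optimizations over groups of terms.

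Our proof needs none of these results. It rests on two observations.

- The splitting is unnecessary. Before centering, the Doob increments of $Z$ are bounded below by $-\Phi^-(X_k)$. A difference of squares shows that their conditional second moments add up to at most $n\sigma^2+V_n$.
- For such increments, the Fuk-Nagaev inequality follows by integrating the single pointwise bound (4.9).

Several ingredients are borrowed. The leave-one-out comparison (4.4) and second moment bounds for leave-one-out differences are familiar from the bounded case; see Rio [13], Bousquet [3] and [7]. The quantity $V_n$ and the symmetry argument (4.5) are Marchina's [8, 9]. The truncation level and the treatment of the excess by its mean are Rio's [14]. The use of the monotonicity of $s^{-\ell}e^{xs}$ goes back to Fuk and Nagaev [5]. All of these steps are proved below.

Section 2 states the main theorem. The remaining tail bounds of [8] are recovered in Sections 2.2 and 3, and the proofs are in Section 4. We first fix the notation.

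**Definition 1.1.** *For an integrable random variable $X$ and $u\in\,]0,1[$, the quantile function, the Conditional Value-at-Risk and the weak moment of order $\ell$ are*

$$Q_X(u):=\inf\{z:\mathbb P(X>z)\le u\},\quad \tilde Q_X(u):=\frac1u\int_0^uQ_X(s)\,ds,\quad \Lambda_\ell^+(X):=\sup_{s>0}s\,\mathbb P(X>s)^{1/\ell}.$$

Clearly $Q_X(u)\le\tilde Q_X(u)$ and $\mathbb P(X>Q_X(u))\le u$. We shall use the following form of Chernoff's bound (compare [12]). If $X=M+N$ with $N\ge0$, then for all $t>0$,

$$\tilde Q_X(u)\le\frac{\log\mathbb E[e^{tM}]+\log(1/u)}{t}+\frac{\mathbb E[N]}{u}.\tag{1.2}$$

Indeed, for every real $a$ we have $\tilde Q_X(u)\le a+u^{-1}\mathbb E[(X-a)_+]$ and $(X-a)_+\le t^{-1}e^{t(M-a)-1}+N$. If $\mathbb E[e^{tM}]<\infty$, choose $a$ such that $\mathbb E[e^{t(M-a)-1}]=u$.

**Notation 1.2.** *Let $Q:=Q_{2\Phi(X_1)}$ and $m_k:=k^{-1}\mathbb E\big[\sup_{f\in\mathscr F}\sum_{j=1}^kf(X_j)\big]$. Since $0\le m_k\le P(\Phi)$, there is $q_k\in[0,1/2]$ with $\int_0^{q_k}Q(s)\,ds=m_k$. Set*

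$$w_k:=\int_0^{q_k}Q^2(s)\,ds,\qquad V_n:=\sum_{k=1}^nw_k,\qquad v:=n\sigma^2+V_n .$$

This is the $V_n$ of [8, (1.10)], because the variable $\zeta_k$ used there has the law of $Q(U)\mathbb 1_{U\le q_k}$, with $U$ uniform on $]0,1[$.

## 2 Fuk-Nagaev type inequalities

### 2.1 Under a weak moment assumption

**Theorem 2.1.** *Let $\ell>2$ and suppose that $\Lambda:=\Lambda_\ell^+(\Phi^-(X_1))$ is finite. Put $\nu_\ell:=\ell/(\ell-1)+\max(1,\ell/3)$. For all $u\in\,]0,1[$,*

$$Q_{\mathbb E[Z]-Z}(u)\le\tilde Q_{\mathbb E[Z]-Z}(u)\le\sqrt{2v\log(1/u)}+\nu_\ell\,\Lambda\,(n/u)^{1/\ell}.\tag{a}$$

*In particular,*

$$\mathbb P\Big(\mathbb E[Z]-Z>\sqrt{2v\log(1/u)}+\nu_\ell\,\Lambda\,(n/u)^{1/\ell}\Big)\le u.\tag{b}$$

*The same statements hold for $Z-\mathbb E[Z]$ when $\Phi^-$ is replaced by $\Phi^+$.*

**Remark 2.2.** Since $\sqrt v\le\sigma\sqrt n+\sqrt{V_n}$ and $\nu_\ell<\mu_\ell$, this contains all of [8, Theorem 2.4]. Multiplying (a) by $u^{1/\ell}$ and using $u^{1/\ell}\sqrt{2\log(1/u)}\le\sqrt{\ell/e}$ gives [8, Corollary 2.5]. On the right, $\nu_\ell$ replaces the constant $3\mu_\ell$ of the inequality recalled in [8, (1.3)].

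### 2.2 Without further moment assumptions

The same martingale yields [8, Theorem 2.1], with a maximum in place of the sum of the first two terms, and without the inequality of Courbot [4] used there.

**Theorem 2.3.** *For all $x>0$ and $s>0$,*

$$\mathbb P(Z\le\mathbb E[Z]-x)\le\max\Big\{\Big(1+\frac{x^2}{4sn\sigma^2}\Big)^{-s/2},\ \exp\Big(-\frac{x^2}{8V_n}\Big)\Big\}+n\,\mathbb P\Big(\Phi^-(X_1)>\frac x{2s}\Big),$$

*where the exponential is read as $0$ if $V_n=0$.*

## 3 Under exponential moments on the left

The three other tail theorems of [8] are cases of one statement. For this statement only, we keep Marchina's splitting, in the form of one application of Hölder's inequality.

**Theorem 3.1.** *Let $L(s):=\sup_{f\in\mathscr F}\log P(e^{-sf})\in[0,\infty]$. For all $x>0$,*

$$\tilde Q_{\mathbb E[Z]-Z}(e^{-x})\le\inf_{s>0}\frac{nL(s)+x}{s}+\sqrt{2xV_n}.$$

**Example 3.2** (Sub-Gamma case). If $L(s)\le\sigma^2s^2/(2(1-cs))$ on $]0,1/c[$, the choice $1/s=c+\sqrt{n\sigma^2/(2x)}$ bounds the infimum by $\sigma\sqrt{2nx}+cx$. This is [8, Theorem 3.2]. (The interval is printed there as $]0,c[$, but its proof uses $]0,1/c[$.)

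**Example 3.3** (Sub-Gaussian case). If $L(s)\le Cs^2/2$ for all $s>0$, the infimum is at most $\sqrt{2nCx}$. This is [8, Theorem 4.1].

**Example 3.4** (Randomized processes). Let $Z=\sup_{g\in\mathscr G}\sum_k\eta_kg(X_k)$, where $\mathscr G$ is a countable class with $0\le g\le G\le1$. The $\eta_k$ are i.i.d., centered, of variance $1$ and independent of the $X_k$. We take the envelope $|\eta|G$, and here $\sigma^2=\sup_gP(g^2)$.

Suppose that $\mathbb E[e^{-s\eta_1}]\le R(s)$ for $s\ge0$, where $R(0)=1$ and $s\mapsto R(\sqrt s)$ is convex. Then $R(sg)\le1+g^2(R(s)-1)$, so that $L(s)\le\log(1+\sigma^2(R(s)-1))$. This gives [8, Theorem 5.1(a)]. Part (b) of that theorem is the choice $s=R^{-1}(1+\sigma^{-2}(e^{x/n}-1))$.

## 4 Proofs

Write $\mathbb E_k$ for the conditional expectation given $X_1,\dots,X_k$, with $\mathbb E_0=\mathbb E$. Set

$$Z^{(k)}:=\sup_{f\in\mathscr F}\sum_{j\ne k}f(X_j),\qquad \Delta_k:=Z-Z^{(k)},\qquad Y_k:=-\mathbb E_k[\Delta_k].$$

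Since $Z^{(k)}$ does not involve $X_k$, we have $\mathbb E_k[Z^{(k)}]=\mathbb E_{k-1}[Z^{(k)}]$. The Doob decomposition of $Z$ therefore reads

$$\mathbb E[Z]-Z=\sum_{k=1}^n\big(Y_k-\mathbb E_{k-1}[Y_k]\big).\tag{4.1}$$

Moreover $\inf_ff(X_k)\le\Delta_k\le\sup_ff(X_k)$, whence

$$-\Phi^+(X_k)\le Y_k\le\Phi^-(X_k).\tag{4.2}$$

**Lemma 4.1.** *For $1\le k\le n$,*

$$\mathbb E_{k-1}[Y_k^2]\le\sigma^2+w_{n-k+1}\qquad\text{and}\qquad\mathbb E_{k-1}[(Y_k)_+^2]\le\sigma^2.\tag{4.3}$$

*Proof of Lemma 4.1.* By Jensen's inequality, it suffices to prove (4.3) with $-\Delta_k$ in place of $Y_k$. Since $|\Delta_k|\le\Phi(X_k)$, dominated convergence allows us to take the suprema in $Z$ and $Z^{(k)}$ over a finite subclass, keeping the constants of the whole class.

Number this subclass. Let $\hat f$ and $\hat f_k$ be the first functions attaining $Z$ and $Z^{(k)}$ respectively. Then

$$g_k:=\hat f_k(X_k)\le\Delta_k\le\hat f(X_k).\tag{4.4}$$

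As $\hat f_k$ depends only on $(X_j)_{j\ne k}$, we have $\mathbb E_{k-1}[g_k]=0$ and $\mathbb E_{k-1}[g_k^2]\le\sigma^2$. The second bound follows, since $(-\Delta_k)_+\le|g_k|$.

Put $p:=n-k+1$, $\psi:=2\Phi(X_k)$ and $r_k:=\Delta_k-g_k$, so that $0\le r_k\le\psi$. For $j\ge k$, exchanging $X_j$ and $X_k$ shows that $\mathbb E_{k-1}[\Delta_j]=\mathbb E_{k-1}[\Delta_k]$. Hence, by (4.4),

$$\mathbb E_{k-1}[r_k]=\frac1p\,\mathbb E_{k-1}\Big[\sum_{j=k}^n\Delta_j\Big]\le\frac1p\,\mathbb E_{k-1}\Big[\sup_{f\in\mathscr F}\sum_{j=k}^nf(X_j)\Big]=m_p.\tag{4.5}$$

If $q_p>0$, let $\beta:=Q(q_p)$. From $\psi r_k\le\beta r_k+(\psi-\beta)_+\psi$ we get

$$\mathbb E_{k-1}[\psi r_k]\le\beta m_p+\int_0^{q_p}(Q(s)-\beta)\,Q(s)\,ds=w_p.\tag{4.6}$$

If $q_p=0$, then $r_k=0$ almost surely by (4.5), and again $\mathbb E_{k-1}[\psi r_k]\le w_p$. The first bound now follows from

$$\Delta_k^2=g_k^2+(\Delta_k+g_k)\,r_k\le g_k^2+\psi r_k.\qquad\square$$

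Let $\phi(z):=e^z-1-z$. We have $\phi(z)\le z^2/2$ for $z\le0$. Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, we also have $\phi(z)\le z^2/(2(1-z/3))$ for $0\le z<3$. For $b>0$, truncate (4.1) by setting

$$M_b:=\sum_{k=1}^n\big(Y_k\wedge b-\mathbb E_{k-1}[Y_k]\big).$$

The inequalities $\log z\le z-1$ and $Y_k\wedge b\le Y_k$ give, for $t>0$,

$$\log\mathbb E_{k-1}\big[e^{t(Y_k\wedge b-\mathbb E_{k-1}[Y_k])}\big]\le\mathbb E_{k-1}\big[\phi(t(Y_k\wedge b))\big].\tag{4.7}$$

### 4.1 Proofs of Section 2

*Proof of Theorem 2.1.* Only the second inequality of (a) needs a proof. The functions are centered and $\sigma>0$, so $\Lambda>0$. By homogeneity we may rescale $\mathscr F$ and $\Phi$ so that $\Lambda(n/u)^{1/\ell}=1$. Then (4.2) gives

$$\mathbb E_{k-1}[\mathbb 1_{Y_k>s}]\le\frac{u}{n\,s^{\ell}}\qquad\text{for all }s>0.\tag{4.8}$$

Put

$$x:=\log(1/u),\qquad a:=\min(1,\ell/x),\qquad c:=\max(1,\ell/3)/x,$$

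and let $0<t<1/c$. Then $t<x$ and $ta/3\le ct<1$. The function $s\mapsto s^{-\ell}e^{xs}$ increases on $[\ell/x,\infty[$ and equals $1/u$ at $s=1$. Hence $e^{ts}\le e^{xs}\le s^\ell/u$ whenever $a<s<1$. It follows that, for every real $y$,

$$\begin{aligned}\phi(t(y\wedge1))&=\phi(t(y\wedge a))+t\int_a^1(e^{ts}-1)\,\mathbb 1_{y>s}\,ds\\&\le\frac{t^2y^2}{2(1-ct)}+\frac tu\int_0^1s^\ell\,\mathbb 1_{y>s}\,ds.\end{aligned}\tag{4.9}$$

Take $y=Y_k$. By (4.8), the last term has conditional mean at most $t/n$. Lemma 4.1, inequality (4.7) and successive conditioning then yield

$$\log\mathbb E[e^{tM_1}]\le\frac{t^2v}{2(1-ct)}+t.$$

By (4.1), $\mathbb E[Z]-Z=M_1+N$ with $N:=\sum_k(Y_k-1)_+$. By (4.8), $\mathbb E[N]\le u\int_1^\infty s^{-\ell}ds=u/(\ell-1)$. Thus (1.2) gives

$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\frac xt+\frac{tv}{2(1-ct)}+1+\frac1{\ell-1}.$$

For $1/t=c+\sqrt{v/(2x)}$, the right-hand side equals $\sqrt{2vx}+cx+\ell/(\ell-1)=\sqrt{2vx}+\nu_\ell$. This proves (a).

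We used only (4.8) and the bound on $\mathbb E_{k-1}[Y_k^2]$. In view of (4.2), the same argument applied to $-Y_k$ proves the statement for $Z-\mathbb E[Z]$. $\square$

The proof of (1.1) is now complete. The rest of the section concerns the companion results.

*Proof of Theorem 2.3.* Let $b:=x/(2s)$. By (4.2), $\mathbb E[Z]-Z=M_b$ outside an event of probability at most $n\mathbb P(\Phi^-(X_1)>b)$.

For $t>0$, put $\kappa:=\phi(tb)/b^2\ge t^2/2$. Since $\phi(z)/z^2$ increases on $]0,\infty[$,

$$\phi(t(y\wedge b))\le t^2y^2/2+(\kappa-t^2/2)\,y_+^2\qquad\text{for all real }y.$$

Lemma 4.1 and (4.7) give $\log\mathbb E[e^{tM_b}]\le n\sigma^2\kappa+t^2V_n/2$. Therefore $\mathbb P(M_b\ge x)\le e^{-G_1(t)-G_2(t)}$, where

$$G_1(t):=\frac{tx}2-\frac{n\sigma^2}{b^2}\phi(tb),\qquad G_2(t):=\frac{tx}2-\frac{t^2V_n}2.$$

Both functions are concave and vanish at $0$. Let $t$ be the smaller of their maximizers, or the maximizer of $G_1$ if $V_n=0$. At this point both functions are nonnegative and one is maximal, so $G_1(t)+G_2(t)\ge\min(\sup G_1,\sup G_2)$.

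Finally, $\sup G_2=x^2/(8V_n)$. With $h(z):=(1+z)\log(1+z)-z\ge\frac z2\log(1+z)$,

$$\sup G_1=\frac{n\sigma^2}{b^2}\,h\Big(\frac{bx}{2n\sigma^2}\Big)\ge\frac s2\log\Big(1+\frac{x^2}{4sn\sigma^2}\Big).\qquad\square$$

### 4.2 Proof of Section 3

*Proof of Theorem 3.1.* Let $s,s'>0$ and $1/t:=1/s+1/s'$. Consider first a finite subclass, with $g_k$ and $r_k$ as in the proof of Lemma 4.1, and put $\rho_k:=\mathbb E_{k-1}[r_k]-r_k$. Then $Y_k-\mathbb E_{k-1}[Y_k]=\mathbb E_k[\rho_k-g_k]$.

Conditioning on $(X_j)_{j\ne k}$ gives $\log\mathbb E_{k-1}[e^{-sg_k}]\le L(s)$. Since $0\le r_k\le\psi$, the usual bound for nonnegative variables (see Maurer [10]) and (4.6) give

$$\log\mathbb E_{k-1}[e^{s'\rho_k}]\le\mathbb E_{k-1}[\phi(-s'r_k)]\le\frac{s'^2}2\,\mathbb E_{k-1}[r_k^2]\le\frac{s'^2}2\,w_{n-k+1}.$$

Apply Jensen's inequality to each increment, then Hölder's inequality with exponents $s/t$ and $s'/t$. Successive conditioning yields

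$$\frac1t\log\mathbb E\big[e^{t(\mathbb E[Z]-Z)}\big]\le\frac{nL(s)}s+\frac{s'V_n}2.$$

Fatou's lemma extends this bound to the whole class. By (1.2) with $N=0$,

$$\tilde Q_{\mathbb E[Z]-Z}(e^{-x})\le\frac{nL(s)+x}s+\frac{s'V_n}2+\frac x{s'}.$$

It remains to take the infimum over $s$ and $s'$. $\square$
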